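# Learning from Stochastic Input by Restarting

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Kapur and Bilardi on learning an indexed family of recursive languages, with probability one, from independent and identically distributed positive examples. The learner subjects one language at a time to a test, and starts afresh whenever the test fails. The probability that a test never fails is a single infinite product, and the hypotheses of the theorem say that this product is positive for the right language and zero for the wrong ones. The same computation yields learning from computable lower bounds on the probabilities, the exact convergence criterion for the original recognizer, and the general theorem on weighted tell-tale sets.

## 1 Introduction

In Gold's model [Gol67], a learner sees the strings of an unknown language one at a time and must eventually settle on an index for it. If success is demanded on every presentation, the learnable indexed families are those with uniformly enumerable finite tell-tale subsets [Ang80]. More can be learned from random strings whose distribution is suitably restricted [OSW86, Ang88], because the prolonged absence of a string is then evidence against it.

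Kapur and Bilardi [KB92] showed that little needs to be known about the distribution. Their main result has three forms.

- Every indexed family is learnable with probability one, given computable lower bounds on the probabilities of the strings (their Propositions 2, 4 and 5).
- Their window-based recognizer is correct exactly when a certain series converges (their Theorem 1).
- Most generally, it suffices to enumerate a *weighted tell-tale set* for each language (their Theorem 3).

Their recognizer waits for each string during a window of prescribed length, and tries the same string again after a miss. The analysis follows a doubly indexed family of failure events. One kind of divergence is excluded by induction. Another is settled by the two Borel–Cantelli lemmas, applied to windows that open at random times. A separate reduction then turns recognizers into a learner.

For the first form there is a shorter route, which goes back to Osherson, Stob and Weinstein [OSW86] and is written out by Clark [Cla01]. One computes a sample size adequate for the first $n$ strings of all the first $n$ languages, applies the Borel–Cantelli lemma, and guesses the first language that agrees with the stored sample on those strings. This requires a waiting time for every string. A weighted tell-tale set need not provide one, and we know of no proof of the general form other than the original.

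In this work, we prove all three forms by one argument. The earlier proofs show that the right language misses only finitely many of its deadlines, with probability one. We show only that it misses *none*, with *positive* probability. This suffices if every miss causes a restart on fresh data. Within a single attempt the windows are fixed in advance, so the probability in question is a product that can be written down at once. No common sample size, analysis of two kinds of divergence, or Borel–Cantelli lemma is needed.

Windows, weighted tell-tale sets and the schedule for revisiting languages are taken from [KB92]. The tests we use are akin to Robbins's tests of power one [Rob70] (see [RR26] for recent work). Repeating an attempt until one lasts forever is a standard restart argument, familiar for instance in percolation [Dur84]. Boosting a learner's probability of success is also studied in [KB96]. Our contribution is the observation that restarting reduces the theorem to one product formula. No result from these sources is assumed. The side result on relative probabilities [KB92, Theorem 2] has a different hypothesis and is not treated.

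In Section 2, we fix the model. In Section 3, we obtain recognizers and learners from tests. In Section 4, we compute the product and derive the first two forms. In Section 5, we derive the general form and recover learning from all texts. The complete proof of the general form consists of Lemma 1, Propositions 1 and 2, and the paragraph following Theorem 3.

## 2 Model

We use the model of [KB92]. Fix a finite alphabet $\Sigma$ and a computable enumeration of $\Sigma^*$, which orders the strings. A *stochastic family* $(\mathcal I,\mathcal P)$ consists of a recursive sequence $I_1,I_2,\ldots$ of indices of total machines accepting non-empty languages $L_1,L_2,\ldots$, and of distributions $p_1,p_2,\ldots$ on $\Sigma^*$ such that $p_k$ has support exactly $L_k$. The distributions need not be computable. A language may be finite, and it may be listed several times with different distributions.

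A *text for* $(I_h,p_h)$ is an infinite sequence of independent strings, each with distribution $p_h$. Its law is denoted by $Pr_h$, and "w.p.o." abbreviates "with probability one".

An *inductive inference machine* (IIM) reads one string at each stage and outputs either a total index or the symbol $0$. It *converges* to $I$ if all but finitely many of its outputs equal $I$.

**Definition 1** An IIM *learns* $(\mathcal I,\mathcal P)$ w.p.o. if, for every $h$, on a text for $(I_h,p_h)$ it converges w.p.o. to an index for $L_h$.

**Definition 2** An IIM *recognizes* $(I_k,p_k)$ w.p.o. if:

1. on a text for $(I_k,p_k)$, it converges w.p.o. to an index for $L_k$;
2. on a text for any $(I_h,p_h)$ with $L_h\ne L_k$, w.p.o. it outputs $0$ infinitely often.

## 3 Tests and Restarts

A *test* is an algorithm that reads strings one at a time and, after each string, either continues or *rejects* and stops. Its *survival probability* on a text for $(I_h,p_h)$ is

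$$s_h(\tau)=Pr_h[\tau\text{ never rejects}].$$

Our machines run tests one after another. When a test rejects, the next one starts at the first unread string. The choice of the next test may depend on the strings read so far. Each execution of a test is called a *trial*.

**Lemma 1** *Let $\delta>0$. On a text for $(I_h,p_h)$, w.p.o.:*

*(a) every trial whose test has $s_h=0$ ends;*

*(b) only finitely many trials whose tests have $s_h\ge\delta$ are started.*

**Proof:** Suppose that a trial of $\tau$ starts after the finite prefix $\sigma$. Given that the text begins with $\sigma$, the rest of it is again a text for $(I_h,p_h)$. Hence the trial is endless with conditional probability $s_h(\tau)$. There are only countably many prefixes, so (a) follows.

For (b), let $g_m$ be the probability that an $m$th trial with $s_h\ge\delta$ is started. That trial must end before another can start. Summing over the prefixes after which it starts, we get $g_{m+1}\le(1-\delta)g_m$. Thus $g_m\to0$. ∎

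**Definition 3** A test $\tau$ *separates* $(I_k,p_k)$ if $s_k(\tau)>0$, and $s_h(\tau)=0$ whenever $L_h\ne L_k$.

**Proposition 1** *From a test $\tau_k$ that separates $(I_k,p_k)$, one can effectively construct an IIM that recognizes $(I_k,p_k)$ w.p.o. From a recursive sequence $\tau_1,\tau_2,\ldots$ of such tests, one can effectively construct an IIM that learns $(\mathcal I,\mathcal P)$ w.p.o.*

**Proof:** The recognizer runs $\tau_k$ repeatedly. It outputs $0$ at each rejection and $I_k$ at all other stages. Condition 1 of Definition 2 follows from Lemma 1(b) with $\delta=s_k(\tau_k)$, and Condition 2 follows from Lemma 1(a).

The learner is the following.

> **for** $k:=1;\ 1,2;\ 1,2,3;\ \ldots$ **do**
>
> run $\tau_k$ on the unread input, guessing $I_k$, until it rejects.

Consider a text for $(I_h,p_h)$. By Lemma 1(b), w.p.o. $\tau_h$ is started only finitely often. Since $h$ appears infinitely often in the schedule, some trial is endless, say a trial of $\tau_k$. The learner therefore converges to $I_k$. By Lemma 1(a), w.p.o. this test has $s_h(\tau_k)>0$, and so $L_k=L_h$. ∎

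## 4 Window Tests

Let $L$ be a recursive language. Let $V$ be a finite or infinite set of pairs $(y_i,\lambda_i)$, each consisting of a string and a positive integer, and let $T$ be the set of the strings $y_i$. Assign to the $i$th pair a *window* of $\lambda_i$ consecutive input positions. The windows must be disjoint, and their positions must not depend on the strings that the test reads.

The *window test* $\tau(L,V)$ rejects as soon as

- it reads a string outside $L$, or
- for some $i$, the $i$th window closes without containing $y_i$.

This test can be built from a decision procedure for $L$ and an enumerator for $V$. While no window is open, run one step of the enumerator for each string read. When a new pair appears, open its window at the next position, and suspend the enumerator until that window closes. There is no need to know whether $V$ is finite.

**Proposition 2** *The survival probability $s_h(\tau(L,V))$ is positive if and only if*

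$$T\subseteq L_h\subseteq L\qquad\text{and}\qquad\sum_i(1-p_h(y_i))^{\lambda_i}<\infty .$$

**Proof:** If $L_h\not\subseteq L$, a string outside $L$ appears w.p.o., and the survival probability is zero.

Suppose that $L_h\subseteq L$. The $i$th window misses $y_i$ with probability $a_i=(1-p_h(y_i))^{\lambda_i}$. Disjoint windows are independent, so

$$s_h(\tau(L,V))=\prod_i(1-a_i).\tag{1}$$

If $T\not\subseteq L_h$, one of the factors is zero. If $\sum_i a_i=\infty$, the product is zero because $1-a_i\le e^{-a_i}$. In the remaining case all factors are positive, and for large $m$ we have $\prod_{i>m}(1-a_i)\ge1-\sum_{i>m}a_i>0$. ∎

For the rest of this section, $x_1<x_2<\cdots$ are the strings of $L_k$.

**Theorem 1** *Suppose we are given the enumeration $\mathcal I$ and a procedure that computes, for each $k$ and $x\in L_k$, a positive rational $r_k(x)$. Suppose that, for each $k$, $p_k(x)\ge r_k(x)$ for all but finitely many $x\in L_k$. Then we can construct an IIM that learns $(\mathcal I,\mathcal P)$ w.p.o., and an IIM that recognizes any given $(I_k,p_k)$ w.p.o.*

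**Proof:** Let $V_k$ pair each $x_i$ with $\lambda_i=\lceil i/r_k(x_i)\rceil$, and let $\tau_k=\tau(L_k,V_k)$. Here $T=L_k$, so Proposition 2 gives $s_h(\tau_k)=0$ unless $L_h=L_k$. It also gives $s_k(\tau_k)>0$, since $(1-p_k(x_i))^{\lambda_i}\le e^{-i}$ for all but finitely many $i$. Apply Proposition 1. ∎

The recognizer for $(I_k,p_k)$ uses only $I_k$ and $r_k$. The bounds may also be positive computable reals, since such a real can be approximated until a positive rational below it is found.

It is even enough to have a recursive list $q_{k,1},q_{k,2},\ldots$ of positive computable functions on $L_k$, of which some unknown member bounds $p_k$ from below with finitely many exceptions. In that case, use the bound $\min_{j\le i}q_{k,j}(x_i)$ at $x_i$. Thus Theorem 1 includes Propositions 4 and 5 of [KB92].

We next consider the particular recognizer $R$ of [KB92, Figure 1]. It is given a computable function $\lambda_k$ with positive integer values, and keeps a pointer $i$, initially $1$. It repeatedly reads a window of $\lambda_k(x_i)$ strings. If $x_i$ is among them, it advances the pointer. If not, it outputs $0$ at the last stage of the window and leaves the pointer unchanged. Its other outputs are $I_k$, except that after a window containing a string outside $L_k$ it outputs $0$ forever. If $L_k$ is finite and has been exhausted, only this membership check continues.

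**Theorem 2** ([KB92, Theorem 1]) *The machine $R$ recognizes $(I_k,p_k)$ w.p.o. if and only if*

$$\sum_i(1-p_k(x_i))^{\lambda_k(x_i)}<\infty .$$

**Proof:** Consider a text for $(I_h,p_h)$. If $L_h\not\subseteq L_k$, then w.p.o. the outputs are eventually all $0$. Otherwise, cut the computation after each output $0$. A piece that starts with pointer $i$ is a trial of the window test $\rho_i=\tau(L_k,\{(x_j,\lambda_k(x_j)):j\ge i\})$, with no gaps between its windows.

If $L_h\subsetneq L_k$, the pointer cannot pass a string of $L_k\setminus L_h$. By Proposition 2, every trial then has survival probability zero, and Lemma 1(a) gives infinitely many $0$'s w.p.o. So Condition 2 of Definition 2 always holds.

Now let $h=k$. If the series converges, Proposition 2 and (1) give $s_k(\rho_i)\ge s_k(\rho_1)>0$ for all $i$, and Condition 1 holds by Lemma 1(b). If it diverges, then $s_k(\rho_i)=0$ for all $i$, and Condition 1 fails by Lemma 1(a). ∎

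## 5 Weighted Tell-tale Sets

A test need not have a window for every string of its language. The following notion is Definition 7 of [KB92].

**Definition 4** Let $V_k$ be a set of pairs $(y_i,\lambda_i)$ as above, and let $T_k$ be its set of strings. Then $V_k$ is a *weighted tell-tale set* for $(I_k,p_k)$ if:

(i) $T_k\subseteq L_k$;

(ii) $\sum_i(1-p_k(y_i))^{\lambda_i}<\infty$;

(iii) $\sum_i(1-p_h(y_i))^{\lambda_i}=\infty$ whenever $T_k\subseteq L_h\subsetneq L_k$.

**Theorem 3** ([KB92, Theorem 3 and Proposition 2]) *From $I_k$ and an enumerator of a weighted tell-tale set $V_k$, we can construct an IIM that recognizes $(I_k,p_k)$ w.p.o. From $\mathcal I$ and a procedure enumerating such sets uniformly in $k$, we can construct an IIM that learns $(\mathcal I,\mathcal P)$ w.p.o.*

**Proof:** Let $\tau_k=\tau(L_k,V_k)$. By Proposition 2, Conditions (i) and (ii) say exactly that $s_k(\tau_k)>0$, and Condition (iii) says exactly that $s_h(\tau_k)=0$ whenever $L_h\ne L_k$. Apply Proposition 1. ∎

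It remains to recover the special case of finite tell-tales, in which success is wanted on *all texts*, that is, on all sequences whose set of entries is the language. Such a text may show a string only once, before its window opens, so the machines must remember what they have seen.

We modify the trials as follows. Let $S$ be the set of strings read before a trial for $k$ begins. If $S\not\subseteq L_k$, the trial rejects at its first string. Otherwise it runs the window test with all pairs $(y,\lambda)$, $y\in S$, removed from $V_k$.

**Proposition 3** *The modified machines still satisfy Theorem 3. If $T_k$ is finite, the recognizer meets both conditions of Definition 2 on all texts. If every $T_k$ is finite, the learner converges correctly on all texts for languages of the family.*

**Proof:** For every finite $S\subseteq L_h$, summing geometric series gives

$$\sum_{y\in S}\ \sum_{\lambda\ge1}(1-p_h(y))^\lambda<\infty.\tag{2}$$

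Hence, on a text for $(I_h,p_h)$, removing the pairs changes neither condition of Proposition 2. A trial for $k$ with $L_k\ne L_h$ thus still has survival probability zero. By (1), every trial for $h$ has survival probability at least $s_h(\tau_h)$. The proof of Proposition 1 therefore applies unchanged.

Now let $T_k$ be finite. By (iii) and (2) with $S=T_k$, no $h$ satisfies $T_k\subseteq L_h\subsetneq L_k$. On any text for $L_h$, an endless trial for $k$ implies $T_k\subseteq L_h\subseteq L_k$, and hence $L_h=L_k$. On any text for $L_k$, a trial for $k$ that begins after all of $T_k$ has appeared has no windows, and is endless. These two facts replace parts (a) and (b) of Lemma 1 in the proof of Proposition 1. ∎

A finite tell-tale subset in Angluin's sense, with all weights equal to $1$, satisfies Definition 4 for any distributions. Proposition 3 thus includes the sufficiency of her condition [Ang80].

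## 6 Conclusion

We have derived the three forms of the theorem of Kapur and Bilardi from formula (1) and a restart argument. The proof also explains the definition of a weighted tell-tale set: its three conditions are precisely what makes the window test separate the language. Since Proposition 1 assumes nothing about the form of a test, it may be useful for other kinds of indirect negative evidence as well.
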